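# A CONSERVATION LAW FOR THE INTERNALIZATION OF PARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stepwise internalization trains a transformer on a chain of thought (CoT) and then deletes the intermediate tokens one by one. A recent theorem shows that, under this curriculum, gradient descent (GD) teaches a one-layer multi-head softmax model to compute parity with polynomially many samples and updates. Its proof is a long induction over several coupled discrete recursions. We give a short, self-contained proof of the same theorem, with the same algorithm, stopping rule, initializations and success probability. The proof rests on one approximate conservation law: the hyperbolic cosine of an attention logit, measured relative to the sink, moves at a speed that depends on the key but not on the head. This law covers idle heads, the head being recruited and heads recruited earlier. Together with a comparison between keys, it reduces each stage to a scalar differential equation followed by a monotone phase.

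## 1 INTRODUCTION

CoT supervision can make hard functions learnable, but the trained model must then generate its reasoning at inference time. Deng et al. (2024) proposed removing the reasoning tokens gradually during training, so that the final model answers in one pass. Parity is a standard test case, since intermediate supervision provably helps transformers learn it (Kim & Suzuki, 2025).

Anonymous (2026, Theorem 1) proves that this curriculum succeeds for a one-layer model with softmax heads and a product readout. Training is ordinary GD, with no rounding or freezing. Each deletion adds one bit to the target, and exactly one idle head moves to that bit. The difficulty is that all other heads keep moving too. Earlier assignments weaken during each recruitment and must be repaired. The repair pushes the idle heads further into the sink, which slows the next recruitment, and this slowdown must not compound exponentially.

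We show that these effects are easy to follow in the right coordinates. Let $X_{hb}$ be the odds with which head $h$ prefers the sink to key $b$. For the pairs that matter, $X_{hb}+X_{hb}^{-1}$ remains close to a constant depending on $h$ plus a function of time depending on $b$.

Our contributions are the following:

- We prove the internalization theorem at full strength (Theorem 1). The only external result used is Hoeffding's inequality.
- We derive one identity (Lemma 2) that controls both the competition among idle heads and the survival of recruited heads. It remains valid while the winning head crosses attention $1/2$.
- We show that, during repair, learned keys do not fall further behind unlearned ones, up to a negligible error (Lemma 4). The bound on the slowdown therefore grows additively across stages (Lemma 5).

## 2 RELATED WORK

**CoT internalization.** Huang et al. (2026) analyze a multi-layer gated transformer with rounded updates, and Tsilivis et al. (2026) analyze one layer of linear attention. Those models differ from the one considered here. To our knowledge, the only previous proof of Theorem 1 is that of Anonymous (2026).

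We reuse several ideas from that proof:

- concentration of all Boolean characters, and the odds coordinates $X_{hb}$;
- the observation that non-target coordinates deteriorate at most half as fast as the target coordinate;
- the first-order expansion near a correct assignment, with a logarithmic bound on its accumulated remainder;
- the restoring drift between two unlearned keys.

That work also finds that idle heads with target attention $r$ share a common drift of $1/[r(1-r)]$, and it computes matching increments for other coordinates phase by phase. For a head supported on the sink and one key, $1/[r(1-r)]=X+X^{-1}+2$. Our additions are to derive the common drifts from one identity that includes recruited heads, and to extend the restoring drift to learned keys. Table 1 shows what this removes. Everything we reuse is proved below.

**Conservation laws.** Lemma 2 is analogous to the balancedness of layers in homogeneous networks (Du et al., 2018). Marcotte et al. (2025) and Tran et al. (2026) study exact conservation laws for the weight matrices of attention layers. Varre et al. (2026) use exponentials of negated logits to prove order preservation within one softmax head, and Barak et al. (2022) analyze gradient flow on parity for products of linear units. We do not use their results.

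Table 1: The two proofs of Theorem 1. Here $u$ is the number of unassigned keys.

| | Anonymous (2026) | This work |
|---|---|---|
| Sampling and step-size errors | carried through each recursion | absorbed in one lemma |
| Phases per stage | race, transition, sharpening | race, sharpening |
| Recruited heads | two-head loss and discrete comparison | same identity as idle heads |
| Reaching the stopping rule | recovery times for several margins | one threshold |
| Growth of the scale bound | factor about $u/(u-1)$, with $u=1$ separate | additive, no special case |

## 3 PRELIMINARIES

**Notation.** Let $[d]=\{1,\dots,d\}$. Expectations $\mathbb E$ are over uniform $x\in\{\pm1\}^d$, and $\|\cdot\|_\infty$ is the maximum over this cube. Constants in $O(\cdot)$ are absolute. Statements with $o(\cdot)$ refer to $d\to\infty$ with the constants of Theorem 1 fixed, uniformly in everything else.

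### 3.1 Task settings

The setting is that of Anonymous (2026), with stages numbered from $1$. A secret consists of distinct indices $t_1,\dots,t_k\in[d]$. The CoT is the sequence of prefix products $z_s=x_{t_1}\cdots x_{t_s}$, and the answer is $z_k$. At stage $s\in[k]$, the first $s-1$ tokens have been deleted and the model is trained to predict $z_s,\dots,z_k$.

**Sink.** In addition to the raw keys $1,\dots,d$, there is a beginning-of-sequence key, called the sink. We give it index $0$ and value $x_0=1$.

### 3.2 Model

**Attention and readout.** Each prediction position has its own row of parameters. In the first row, head $h\in[H]$ has trainable logits $w_{h1},\dots,w_{hd}$ and a fixed sink logit $w_{h0}=\log\Lambda_h$. The attention probabilities, head outputs and prediction are

$$p_{hb}=\frac{e^{w_{hb}}}{\sum_{j=0}^d e^{w_{hj}}},\qquad u_h(x)=\sum_{b=0}^d p_{hb}x_b,\qquad f(x)=\prod_{h=1}^H u_h(x).\tag{1}$$

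Later rows have the same form and also attend to the preceding ground-truth CoT tokens.

**Training objective.** The loss is the sum of the rows' empirical squared losses. No trainable parameter appears in two summands. Hence, during stage $s$, the first row performs GD on

$$\ell=\frac1{2n}\sum_{i=1}^n\big(f(x^i)-y(x^i)\big)^2,\qquad y=z_s.\tag{2}$$

The stopping rule and the returned predictor depend only on this row, so the other rows play no further part.

**Algorithm 1: Stepwise internalization (Anonymous, 2026).** Set all trainable logits to zero and declare all heads idle. For $s=1,\dots,k$:

1. Draw $n$ fresh uniform inputs.
2. Take full-batch GD steps of size $\eta$ on the stage-$s$ loss, testing the stopping rule (Definition 1) after each step.
3. End the stage when the rule first holds, keeping all parameters. Return FAIL if it does not hold within $T_{\max}$ steps.

After stage $k$, return $f$.

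## 4 MAIN RESULT

The head scales are assumed to satisfy

$$d^B\le\Lambda_h\le d^{B+K},\qquad|\Lambda_h-\Lambda_{h'}|\ge d^{B-K}\quad(h\ne h').\tag{3}$$

**Theorem 1 (Stepwise internalization).** *Fix $c,K\ge1$ and $B\ge\max\{3K+31,\,c+2\}$, and put $R=2B+2K+5$. Let $d$ be sufficiently large, let $2\le k\le H\le d$, and assume (3). Choose*

$$0<\eta\le d^{-R},\qquad n\ge2d^{2R}\log\big(2^{d+1}d^{c+4}\big),\qquad T_{\max}\ge d^R/\eta.\tag{4}$$

*For every secret, the following holds with probability at least $1-kd^{-(c+4)}$. Algorithm 1 does not fail, each stage recruits exactly one idle head, all earlier assignments persist, and the output satisfies*

$$\max_{x\in\{\pm1\}^d}\Big|f(x)-\prod_{i=1}^kx_{t_i}\Big|\le d^{-c}.$$

*The threshold on $d$ does not depend on $k$, $H$, the secret, the scales or the choices in (4).*

Taking equality in (4), up to rounding, gives an inverse-polynomial step size and polynomial budgets. Anonymous (2026) takes $B\ge6K+2c+100$, and the training parameters in their Specification 1 satisfy (4). Theorem 1 therefore contains their theorem, including its explicit parameter choices. Neither proof tries to optimize the exponents.

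## 5 PROOF OVERVIEW

Relabel the keys so that $t_s=s$, and the heads so that $\Lambda_1<\dots<\Lambda_H=:\Lambda$. We show that head $s$ takes key $s$ at stage $s$. Joining consecutive iterates by line segments gives a path that follows population gradient flow with a small error in its velocity (Lemma 1). We work directly with this path.

### 5.1 One velocity per key

For $h\in[H]$ and $b\in[d]$, define

$$X_{hb}=\frac{p_{h0}}{p_{hb}},\qquad Z_{hb}=X_{hb}+X_{hb}^{-1}=2\cosh(w_{hb}-w_{h0}),\qquad\psi_b=\mathbb E\big[(f-y)f\,(x_b-1)\big].\tag{5}$$

If head $h$ is supported on the sink and key $b$, then gradient flow gives exactly $\dot Z_{hb}=\psi_b$, however the head divides its attention between the two. The identity remains approximately true when the other keys have small odds against the sink (Lemma 2). Let $\Psi_b$ be the integral of $\psi_b$ from the start of training, always using the current target $y$. Then

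$$Z_{hb}\approx\Lambda_h+\Psi_b\tag{6}$$

for every key of an idle head and for the assigned key of a recruited head.

### 5.2 Recruitment and sharpening

Let $Z_*$ be the value of $Z_{ss}$ when stage $s$ begins. During the *race*, head $s$ moves from the sink to key $s$ according to a scalar equation. This lowers $\Psi_s$ by about $Z_*$ and every other $\Psi_b$ by about $Z_*/2$. The other idle heads stay away from key $s$ because (6) preserves the gaps $\Lambda_h-\Lambda_s$. The remaining coordinates in (6) survive because the previous stage stopped with all of them above $Z_*/2$ by a margin (Lemma 3).

During *sharpening*, $\psi_b\approx E+\sum_h1/Z_{hb}$, where $E$ is the total attention error and the sum is over the pairs covered by (6). All $\Psi_b$ now increase. Moreover, a key that lies below an unassigned key has the larger sum, so it rises at least as fast (Lemma 4).

### 5.3 Convergence across stages

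Suppose $Z_*\le6s\Lambda$, with the corresponding bound at earlier stages. Then each learned key lags behind the unassigned keys by at most about $3s\Lambda$. The stopping rule essentially asks that no coordinate in (6) be less than half of an unassigned coordinate. This holds once $\Psi_{s+1}\ge(6s+3)\Lambda$, so the next stage begins with $Z_*\le6(s+1)\Lambda$ (Lemma 5).

## 6 CONCLUSION

In this model, internalization is governed by one function of time per input key. The heads differ essentially only by their initial offsets, which determine the order of recruitment. Head competition, persistence of assignments and polynomial training time all follow from this description.

## REPRODUCIBILITY STATEMENT

Appendix A gives the stopping rule and the induction hypothesis. Appendices B to D contain the complete proof, which does not rely on numerical computation.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been formally machine-checked.

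## A STOPPING RULE AND ENTRY CONDITIONS

Let $\tau=d^{-2}$ and $\delta_*=d/(\Lambda_1+d)$. The stopping rule contains a universal constant $E_0>0$, and our proof works for any fixed value of it. The superscript "in" denotes a value at the start of the current stage.

**Definition 1 (Stopping rule of Anonymous, 2026).** Earlier assignments are kept. A new assignment is *certified* once exactly one head that was idle at stage entry gives attention above $1/2$ to a raw key. That head is then assigned to that key. Let $\mathcal I$ be the set of heads that remain idle, and assign them to the sink. Let $U$ be the set of unassigned raw keys. Write $e_h$ for the attention that head $h$ places outside its assigned key, and $E=\sum_he_h$.

The final stage stops at the first certified iterate with $E\le d^{-(c+2)}$. Any other stage stops at the first certified iterate satisfying the following conditions, where $\bar p_h=|U|^{-1}\sum_{j\in U}p_{hj}$.

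- **(S1)** $E\le E_0$ and $\sum_{h\in\mathcal I}e_h\le d^8\delta_*$.
- **(S2)** $e_h\le(2-\tau)\min_{j\in U}\max_{g\in\mathcal I}p_{gj}$ for $h\notin\mathcal I$.
- **(S3)** $|p_{hj}-\bar p_h|\le d^{-3}\bar p_h$ for $h\in\mathcal I$ and $j\in U$.
- **(S4)** $p_{hb}\le(2-\tau)(1+2d^{-3})\bar p_h$ for $h\in\mathcal I$ and $b\in[d]\setminus U$.
- **(S5)** $X_{hj}\ge(1-\tau)X_{hj}^{\rm in}$ for $h\in\mathcal I$ and $j\in U$.

**Scales.** We keep the labeling and the quantities $X,Z,\psi,\Psi$ of Section 5, and assume throughout that $d$ is large. The proof uses a floor $m$, a horizon $M$, an error rate $\mu$ and a per-stage error allowance $N$:

$$m=d^{B-K-12},\qquad M=d^{B+K+2},\qquad\mu=d^2/m,\qquad N=d\mu M=d^{2K+17}.$$

Thus $M^2=d^{R-1}$, and any error $O(\mu M)$ is $o(N)$. Since $B\ge3K+31$,

$$dN=o(m),\qquad M^{-2}\le\mu=o(d^{-3}),\qquad d\Lambda=o(M),\qquad\min\{\Lambda_1,\ \Lambda_{h+1}-\Lambda_h\}\ge d^{12}m.\tag{7}$$

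The pairs for which we maintain (6) during stage $s$ form the set

$$\mathcal T_s=\{(h,b)\in[H]\times[d]:\ h>s\ \text{ or }\ b=h\}.$$

These sets decrease with $s$, and $\mathcal T_0$ contains all pairs.

**Definition 2 (Entry conditions for stage $s$).**

- **(I1)** $X_{hb}<1$ exactly for the pairs $(1,1),\dots,(s-1,s-1)$.
- **(I2)** $|Z_{hb}-\Lambda_h-\Psi_b|\le sN$ on $\mathcal T_{s-1}$, and $Z_{hb}\ge3m-sN$ off $\mathcal T_{s-1}$.
- **(I3)** $\Psi_j-\Psi_b\le4sN+3(s-1)\Lambda\,\mathbf 1\{b<s\}$ for all $j,b\in[d]$ with $j\ge s$.
- **(I4)** The value $Z_*=Z_{ss}$ lies in $[d^{B-10},\,6s\Lambda]$, and $Z_{hb}\ge(\frac12+\frac\tau5)Z_*$ on $\mathcal T_{s-1}$.

## B SINGLE-STAGE ANALYSIS

### B.1 Continuous time and the conservation law

Hoeffding's inequality (Hoeffding, 1963) states that the mean of $n$ independent uniform signs exceeds $\kappa$ in absolute value with probability at most $2e^{-n\kappa^2/2}$. By (4) and a union bound, the following event has probability at least $1-kd^{-(c+4)}$: in each of the $k$ batches, every nonconstant monomial $\prod_{j\in S}x_j$ has empirical mean at most $d^{-R}$ in absolute value. We assume this event from now on. The rest of the proof is deterministic.

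Place consecutive iterates $\eta$ time units apart and interpolate the logits linearly. Derivatives refer to this path, between iterates. Write $f_{-h}=\prod_{g\ne h}u_g$ and

$$a_{hb}=\mathbb E\big[(f-y)f_{-h}(x_b-u_h)\big],\qquad\text{so that}\quad|a_{hb}|\le2\|f-y\|_\infty\le4.$$

**Lemma 1 (Perturbed flow).** *For all $h\in[H]$ and $b\in[d]$,*

$$\dot X_{hb}=p_{h0}\big[a_{hb}+O\big(M^{-2}(1-p_{hb})\big)\big].$$

*Proof.* With $\widehat{\mathbb E}$ denoting the batch average, differentiating (2) gives

$$\frac{\partial\ell}{\partial w_{hb}}=\sum_{j\in\{0,\dots,d\}\setminus\{b\}}p_{hb}p_{hj}\,\widehat{\mathbb E}\big[(f-y)f_{-h}(x_b-x_j)\big].$$

The weights $p_{hb}p_{hj}$ sum to $p_{hb}(1-p_{hb})$. Both $f$ and $f_{-h}$ are convex combinations of monomials, so the coefficients of each integrand have absolute sum at most $4$. Replacing $\widehat{\mathbb E}$ by $\mathbb E$ therefore changes each average by at most $4d^{-R}$.

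Within one step, each logit moves by at most $4\eta$. Each weight thus changes by a factor $1+O(\eta)$, and each integrand changes by $O(H\eta)$. Since $d^{-R}+H\eta\le2M^{-2}$, we obtain $\dot w_{hb}=-p_{hb}[a_{hb}+O(M^{-2}(1-p_{hb}))]$, with the right side evaluated at the current point of the path. Finally, $\dot X_{hb}=-X_{hb}\dot w_{hb}$. □

**Lemma 2 (Conservation law).** *If $\theta_{hb}:=\sum_{j\in[d]\setminus\{b\}}X_{hj}^{-1}\le1$, then*

$$\dot Z_{hb}=\psi_b+O\big(\theta_{hb}\|f-y\|_\infty+M^{-2}\big).$$

*Proof.* Write $\theta=\theta_{hb}$. We have $1-p_{hb}=p_{h0}(1+\theta)$ and $x_b-u_h=p_{h0}(x_b-1+O(\theta))$. Since $\dot Z_{hb}=(1-p_{hb}^2/p_{h0}^2)\dot X_{hb}$, Lemma 1 gives

$$\dot Z_{hb}=(p_{h0}^2-p_{hb}^2)\,\mathbb E\big[(f-y)f_{-h}(x_b-1)\big]+O\big(\theta\|f-y\|_\infty+M^{-2}\big).$$

Only inputs with $x_b=-1$ contribute to the expectation. On those inputs,

$$u_h=p_{h0}-p_{hb}+O(\theta)=p_{h0}^2-p_{hb}^2+O(\theta),$$

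because $p_{h0}+p_{hb}=1-p_{h0}\theta$. We may therefore move the prefactor inside the expectation as $u_h$, and $u_hf_{-h}=f$. □

### B.2 The race

Fix a stage $s$ whose entry conditions hold. In Lemmas 3 and 4 we let GD continue on this stage's loss, ignoring the stopping rule and the cap. Lemma 5 locates the actual stopping time on this path. Put

$$e_h=1-p_{hh}\quad(h\le s),\qquad e_h=1-p_{h0}\quad(h>s),\qquad E=\sum_he_h.$$

All head outputs lie in $[-1,1]$, so telescoping the product in (1) gives $\|f-y\|_\infty\le2E$.

Call the parameters *confined* if $Z_{hb}\ge m$ for every pair $(h,b)\ne(s,s)$ and, among these pairs, $X_{hb}<1$ exactly when $h=b<s$. Since $X=1$ means $Z=2$, the path cannot lose confinement before one of these $Z_{hb}$ reaches $m$. From $\min\{X,X^{-1}\}\le2/Z$, confinement implies

$$\theta_{hb}=O(d/m)\ \text{ on }\mathcal T_s,\qquad e_h=O(d/m)\ \text{ for }h\ne s,\qquad p_{s0}+p_{ss}=1-O(d/m).\tag{8}$$

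In particular, Lemma 2 applies on $\mathcal T_s$ with $\theta_{hb}=O(\mu)$.

**Lemma 3 (Race).** *Within time $M$ of stage entry, $X_{ss}$ decreases to $1/d$. The parameters are confined until then, and at that moment:*

*(a) $|Z_{hb}-\Lambda_h-\Psi_b|\le(s+\frac12)N$ on $\mathcal T_s$;*

*(b) $Z_{hb}\ge3m-(s+\frac12)N$ for all $(h,b)\ne(s,s)$;*

*(c) $\Psi_b=\Psi_b^{\rm in}-\frac12(1+\mathbf 1\{b=s\})Z_*+O(\mu M)$ for all $b\in[d]$.*

*Proof.* At entry, the parameters are confined and every $Z_{hb}$ exceeds $2m$. Follow the path until $X_{ss}=1/d$ or some $Z_{hb}$ with $(h,b)\ne(s,s)$ reaches $m$.

**Velocities.** Let $r=p_{ss}$. By (8), $f_{-s}=x_1\cdots x_{s-1}+O(\mu)$ and $u_s=1-r+rx_s+O(\mu)$. Hence, pointwise,

$$(f-y)f_{-s}=(1-r)(1-x_s)+O(\mu).$$

The main term vanishes unless $x_s=-1$, in which case $u_s=1-2r+O(\mu)$. Taking expectations and using Lemma 1 yields

$$\begin{aligned}\psi_b&=-(1+\mathbf 1\{b=s\})(1-r)(1-2r)+O(\mu),\\ \dot X_{ss}&=-2(1-r)^3+O(\mu),\\ \dot X_{sb}&=-(1-r)^2(1-2r)+O(\mu)\qquad(b\ne s).\end{aligned}\tag{9}$$

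**Duration.** We have $1-r\ge X_{ss}/(1+X_{ss})$. Thus $\dot X_{ss}\le-1/5$ while $X_{ss}\ge1$, and $\dot X_{ss}\le-d^{-3}$ while $X_{ss}\ge1/d$. The interval therefore has length at most $5Z_*+d^3\le M$. By Lemma 2, $Z_{hb}-\Psi_b$ changes by $O(\mu M)$ on $\mathcal T_s$. This proves (a) throughout the interval.

**Confinement.** We check (b) throughout the interval. There are three kinds of pairs.

1. Suppose $h<s$ and $b\ne h$. Then $|\dot Z_{hb}|\le|\dot X_{hb}|=O(p_{h0})=O(\mu)$, so (b) follows from (I2).

2. Suppose $h>s$ and $b=s$. Then (a) and (7) give $Z_{hs}\ge Z_{ss}+\Lambda_h-\Lambda_s-(2s+1)N\ge3m$.

3. Every remaining pair lies in $\mathcal T_{s-1}$ and has $b\ne s$. If $h\ne s$, then $\dot Z_{hb}=\psi_b+O(\mu)$ by Lemma 2. If $h=s$, then $\dot Z_{sb}=\dot X_{sb}+O(\mu)$. Since $1-2r\le(1-r)^2\le1-r$, (9) gives $\dot Z_{hb}\ge\frac12\dot X_{ss}-O(\mu)$ in both cases. The total decrease of $X_{ss}$ is at most $Z_*$, so (I4) gives
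$$Z_{hb}\ge\Big(\frac12+\frac\tau5\Big)Z_*-\frac{Z_*}2-O(\mu M)\ge\frac{d^{B-12}}5-N\ge3m.$$

None of these coordinates reaches $m$, so the interval ends with $X_{ss}=1/d$. At that time, Lemma 2 gives

$$\Psi_s-\Psi_s^{\rm in}=d+d^{-1}-Z_*+O(\mu M)=-Z_*+O(\mu M).$$

For $b\ne s$, (9) gives $\psi_b=\psi_s/2+O(\mu)$. Integrating proves (c). □

### B.3 Sharpening

Suppose the parameters are confined and $E\le1/2$. Use $Z_{hb}=(p_{h0}^2+p_{hb}^2)/(p_{h0}p_{hb})$, and for $h\le s$ use $e_h=p_{h0}(1+\theta_{hh})$. These identities convert between $Z$ and probabilities:

$$p_{hb}=\frac{1+O(E)}{Z_{hb}}\quad(h>s,\ b\in[d]),\qquad p_{h0},\,e_h=\frac{1+O(E+\mu)}{Z_{hh}}\quad(h\le s).\tag{10}$$

**Lemma 4 (Sharpening).** *After the race, $Z_{ss}$ increases to $M$ within time $4M^2$. Throughout this phase, the parameters are confined, $E=O(1/d)$, conditions (I1)–(I3) hold with $s+1$ in place of $s$, and*

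$$\psi_b\in[E/2,\,3E]\quad(b\in[d]),\qquad\dot Z_{hb}\in[E/2,\,3E]\quad\text{on }\mathcal T_s.\tag{11}$$

*Proof.* The phase starts at $Z_{ss}=d+1/d$. Follow the path until $Z_{ss}$ reaches $d$ or $M$, or another $Z_{hb}$ reaches $m$. On this interval $X_{ss}<1$, so (I1) holds for $s+1$, and $e_s\le2p_{s0}\le2X_{ss}\le4/Z_{ss}$. With (8) and (10), this gives

$$\frac1{2M}\le E=O\big(Z_{ss}^{-1}+\mu\big)=O(1/d).\tag{12}$$

**Velocities.** Put $\rho=E^2+\mu E$, so that $\rho=o(E)$ and $M^{-2}\le4\rho$. Define

$$q_b=\sum_{h:\,(h,b)\in\mathcal T_s}Z_{hb}^{-1}.$$

By (10), $\sum_bq_b=E+O(\rho)$. The function $fy$ is the product of the factors

$$u_hx_h=1+p_{h0}(x_h-1)+O(\mu e_h)\quad(h\le s),\qquad u_h=1+\sum_{b\in[d]}p_{hb}(x_b-1)\quad(h>s).$$

Expanding and using (10), we get $fy-1=\sum_jq_j(x_j-1)+O(\rho)$. Now $(f-y)f=(fy-1)+(fy-1)^2$ and $\mathbb E[(x_j-1)(x_b-1)]=1+\mathbf 1\{j=b\}$. Together with Lemma 2, these give

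$$\psi_b=E+q_b+O(\rho)\quad(b\in[d]),\qquad\dot Z_{hb}=\psi_b+O(\rho)\quad\text{on }\mathcal T_s.\tag{13}$$

This proves (11). In particular $\dot Z_{ss}\ge1/(4M)$, so the interval has length at most $4M^2$.

**Accumulated error.** By (11) and (12),

$$\int\rho\,dt=O\Big(\int\big(Z_{ss}^{-1}+\mu\big)\dot Z_{ss}\,dt\Big)=O(\log M+\mu M)=O(\mu M).\tag{14}$$

On $\mathcal T_s$, each $Z_{hb}$ increases and $Z_{hb}-\Psi_b$ changes by $O(\mu M)$. Off $\mathcal T_s$, we have $X_{hb}>1$, $p_{h0}\le E$ and $|a_{hb}|\le4E$. Lemma 1 then gives $|\dot Z_{hb}|=O(\rho)$, so $Z_{hb}$ changes by $O(\mu M)$. Combined with Lemma 3(a,b), this proves (I2) for $s+1$ and shows that the interval can end only at $Z_{ss}=M$.

**Comparison of keys.** Fix keys $j>s$ and $b\in[d]$, and let

$$A=(4s+1)N+3s\Lambda\,\mathbf 1\{b\le s\}.$$

By (I3), Lemma 3(c) and $Z_*\le6s\Lambda$, the phase starts with $\Psi_j-\Psi_b\le A$.

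Suppose that $\Psi_j-\Psi_b\ge A$ at some time. Since $A\ge2(s+1)N$, condition (I2) for $s+1$ gives $Z_{hj}\ge Z_{hb}$ for all $h>s$. These heads supply all the terms of $q_j$, and each also supplies a term of $q_b$. Hence $q_j\le q_b$, and (13) gives $\psi_j-\psi_b\le O(\rho)$.

Integrating from the last time at which $\Psi_j-\Psi_b\le A$, and using (14), shows that the difference never exceeds $A+O(\mu M)\le A+N$. This proves (I3) for $s+1$. □

## C PERSISTENCE ACROSS STAGES

**Lemma 5 (Stopping and re-entry).** *If the entry conditions hold for stage $s$, that stage stops during the sharpening phase, with head $s$ assigned to key $s$. If $s<k$, the entry conditions then hold for stage $s+1$.*

*Proof.* By confinement, $p_{ss}$ is the only raw-key attention of a head $h\ge s$ that can exceed $1/2$. It does exceed $1/2$ throughout sharpening. Thus only the stated assignment can be certified, and every sharpening iterate is certified.

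**No early stop.** At a nonfinal stop, (S1), (S2) and $\delta_*\le d^{1-B}$ imply

$$e_h\le d^{9-B}\quad(h>s),\qquad e_h\le2d^{9-B}\quad(h\le s).\tag{15}$$

At a final stop, $e_s\le d^{-3}$. During the race $e_s\ge1/(d+1)$, so the stage cannot stop there.

**The final stage.** At the last iterate of the sharpening phase, $Z_{ss}\ge M-1$. By (11), every coordinate in $\mathcal T_s$ has gained at least one sixth of what $Z_{ss}$ has gained. At this iterate, therefore,

$$Z_{hb}\ge M/7\quad\text{on }\mathcal T_s.\tag{16}$$

By (10), $E=O(d^2/M)=O(d^{-B-K})\le d^{-(c+2)}$. This settles the case $s=k$. From now on let $s<k$, so that head $s+1$ and key $s+1$ exist.

**The rule is met.** For $h,j>s$, the entry conditions give

$$\Psi_j^{\rm in}\le Z_*-\Lambda_s+5sN\le6s\Lambda,\qquad X_{hj}^{\rm in}\le Z_{hj}^{\rm in}\le(6s+2)\Lambda.\tag{17}$$

Let $P=\Psi_{s+1}$. By Lemma 3(c), sharpening starts with $P\le6s\Lambda$. During sharpening, $P$ increases at speed at most $1$. By (16) and (I2), it is at least $M/7-2\Lambda>(6s+3)\Lambda$ at the last iterate. Hence some sharpening iterate satisfies

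$$(6s+3)\Lambda\le P\le(6s+3)\Lambda+1.\tag{18}$$

At this iterate, apply (I2) and (I3) for $s+1$. For all $h,j>s$ and $(g,b)\in\mathcal T_s$, they give

$$Z_{hj}=P+\Lambda_h+O(dN)\in[P,\,P+2\Lambda],\qquad Z_{gb}\ge P-3s\Lambda\ge\Lambda.\tag{19}$$

Consequently,

$$\frac{Z_{hj}}{Z_{gb}}\le\frac{P+2\Lambda}{P-3s\Lambda}\le\frac{6s+5}{3s+3}\le2-\frac1{3d}.\tag{20}$$

By (10) and (19), $E=O(d^2/\Lambda)$, so the relative errors in (10) are $o(d^{-3})$. We can now check each clause of the rule.

- (S1) holds because $E=O(d^2/\Lambda)$ and $\delta_*\ge d/(2\Lambda)$.
- (S2) and (S4) follow from (20). Indeed, for all $h,j>s$, it gives $e_g\le(2-\tau)p_{hj}$ for $g\le s$, and $p_{hb}\le(2-\tau)p_{hj}$ for $b\in[d]$.
- (S3) holds because (19) gives $Z_{hj}/Z_{hj'}=1+O(dN/\Lambda)=1+o(d^{-3})$ for $h,j,j'>s$.
- (S5) holds because $X_{hj}\ge Z_{hj}-1\ge P-1\ge X_{hj}^{\rm in}$, by (17) and (18).

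The stage therefore stops at this iterate or at an earlier sharpening iterate.

**Re-entry.** Consider the actual stopping iterate. Lemma 4 supplies (I1)–(I3) for $s+1$, so only (I4) remains. Let $Z_*'=Z_{s+1,s+1}$. Since $P$ increases during sharpening, the upper bound in (18) applies, and $Z_*'\le P+2\Lambda\le6(s+1)\Lambda$.

By (15), the relative errors in (10) are again $o(d^{-3})$. By (I2) and (7), $Z_*'=\min_{h>s}Z_{h,s+1}$. Therefore

$$p_*:=\max_{h>s}p_{h,s+1}=\frac{1+o(d^{-3})}{Z_*'}.$$

Since $p_*\le d^{9-B}$ by (15), we obtain $Z_*'\ge d^{B-10}$.

Finally, (S2)–(S4) bound every $e_h$ with $h\le s$, and every $p_{hb}$ with $h>s$ and $b\in[d]$, by $(2-\tau)(1+O(d^{-3}))p_*$. Converting by (10) and recalling that $\tau=d^{-2}$,

$$Z_{hb}\ge\frac{1-O(d^{-3})}{2-\tau}\,Z_*'\ge\Big(\frac12+\frac\tau5\Big)Z_*'\quad\text{on }\mathcal T_s.$$

This is (I4) for $s+1$. □

## D PROOF OF THE MAIN THEOREM

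*Proof of Theorem 1.* Work on the event of Section B.1, which has probability at least $1-kd^{-(c+4)}$. At initialization, $X_{hb}=\Lambda_h$, $Z_{hb}=\Lambda_h+\Lambda_h^{-1}$ and $\Psi_b=0$, so the entry conditions hold for stage $1$. By Lemma 5 and induction, they hold for every stage, and stage $s$ recruits head $s$ alone, for key $s$.

Each stage lasts at most $M+4M^2\le d^R$ time units, and hence at most $T_{\max}$ steps. The algorithm therefore does not fail. Confinement holds at all times, so by (8) a recruited head keeps attention $1-O(d/m)$ on its key throughout every later stage. At the final stop,

$$\|f-y\|_\infty\le2E\le2d^{-(c+2)}\le d^{-c}.$$

Every requirement that $d$ be large involved only $c$, $K$, $B$ and the universal constant $E_0$. This gives the stated uniformity. □
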